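# A Short Duality Proof of the Limit Theorems for the Statistical JKO Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Jordan, Kinderlehrer and Otto (JKO) computes the law of a Langevin diffusion by repeated minimization in Wasserstein space. Wu and Wang identified the fluctuations of its output when the potential is estimated from data, either offline or online. We derive both limit theorems from one deterministic identity, obtained by testing the scheme against the solution of the backward Kolmogorov equation. Three of their four online assumptions and one rate restriction become unnecessary. The original statements omit some regularity conditions. We make these explicit, and show by example that both statements are false as printed.

*Keywords:* JKO scheme, Langevin diffusion, backward Kolmogorov equation, delta method, stochastic partial differential equation.

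## 1. Introduction

Jordan, Kinderlehrer and Otto [6] showed that the law of a Langevin diffusion can be computed by successively minimizing a free energy penalized by the Wasserstein distance. The resulting theory of gradient flows includes first-order error bounds for semiconvex energies and sufficiently regular initial data [1]. The next term of the error is studied in [5]. These results take the potential as known.

Wu and Wang [13] let the potential depend on a parameter that is estimated from observations of the diffusion. Their main results, Theorems 4.1 and 5.1, describe the rescaled error by a linear equation with Gaussian forcing, in the offline and online cases respectively. Their offline proof uses polynomial ergodicity and a central limit theorem for mixing chains. Their online proof adds a second discretization analysis, a Gaussian coupling for every batch, and an assumption on the density near time zero.

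Our proof treats the parameter as a deterministic path. One identity shows that the output of the scheme is asymptotically differentiable with respect to this path in the $L^1$ norm. Both theorems then follow by the delta method. The identity needs no regularity of the path, and the singular online forcing $W(t)/t$ belongs to $L^1$. Assumptions (A5), (A6) and (A8) of [13] therefore disappear, together with the restriction $\delta m^{1/(2-2\gamma)}>C$. No mixing rate is needed either, because the relevant Poisson equation has an explicit solution.

We obtain the conclusions and rates of [13], but its hypotheses cannot be kept word for word. The original proof chooses a compactly supported solution of the backward equation, which in general does not exist. It also infers mean-square convergence from Skorokhod's theorem. We replace these steps by a growth condition (H), which matters only for borderline step sizes, and a moment condition (C4) on the online data. Section 6 shows that the offline theorem fails without the first and the online theorem fails without the second. Three further conventions, used tacitly in [13], are stated in Section 3.

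The ingredients have known sources. The first variation of a JKO step is from [6], and the use of the backward equation to measure weak error follows Talay and Tubaro [11]. Plazotta and Zinsl [10] treat a rapidly varying energy as a Lipschitz perturbation of a fixed one, as we do in Lemma A.2. We also use martingale approximation [4, 7], a drift argument from [9], and the functional delta method [12].

Section 2 collects facts about the diffusion, and Section 3 gives the deterministic result. Sections 4 and 5 state the offline and online theorems. Section 6 contains the counterexamples, on which the theorems do not depend. Proofs are in the appendices.

## 2. Review of Langevin diffusions

Consider
$$dX(t)=-f(X(t))\,dt+\sqrt{2/\beta}\,dB_t,\qquad f=\nabla\Psi,$$
on $\mathbb R^d$. Let $\rho(t,\cdot)$ be its density when $X(0)\sim\rho^0$. Replacing $X$ by $\sqrt\beta X$ and $\Psi$ by $\beta\Psi(\cdot/\sqrt\beta)$, we take $\beta=1$. Write $L=\Delta-f\cdot\nabla$ for the generator, $P_t$ for the semigroup, and $\omega(x)=(1+|x|^2)^{1/2}$.

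Under the assumptions below, $f$ is smooth with linear growth and $e^{-\Psi}$ is integrable. The diffusion is then nonexplosive, has a smooth positive transition density, and is reversible with respect to $\pi\propto e^{-\Psi}$ [2]. Since $|L\omega^q|\le C_q\omega^q$ for every real $q$, Itô's formula gives
$$e^{-C_qt}\omega^q\le P_t\omega^q\le e^{C_qt}\omega^q. \tag{2.1}$$

We write $d_W$ for the quadratic Wasserstein distance and $H(p)=\int p\log(p/\pi)\ge0$ for the relative entropy. A *test function* is an element of $C_0^\infty([0,\infty)\times\mathbb R^d)$, and $\langle p,\xi\rangle=\iint p\,\xi\,dx\,dt$.

## 3. The JKO scheme

Let $\Psi=\Psi_\theta$ belong to a family $\Psi_\vartheta$ with a $d$-dimensional parameter. Put $f_\vartheta=\nabla_x\Psi_\vartheta$, $J_\vartheta=\nabla_\vartheta'f_\vartheta$ and $J=J_\theta$, where a prime denotes transposition. The basic assumptions of [13] are:

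- **(A1)** The potentials are smooth and nonnegative, with $|f_\vartheta|\le c(\Psi_\vartheta+1)$.
- **(A2)** $f_\vartheta$ has linear growth in $x$, and $J_\vartheta$ is continuous in $\vartheta$.
- **(A3)** For some $r>2$, $x\cdot f(x)\ge 2r+d$ when $|x|$ is large.
- **(A4)** $A=E_\pi J$ is invertible. (We do not use the moment clause of (A4).)

We read them with the following conventions.

- **(C1)** $\rho^0$ has finite second moment and $H(\rho^0)<\infty$.
- **(C2)** (A2) holds locally uniformly. For $\vartheta$ in a closed ball $\Theta_0$ centered at $\theta$, $J_\vartheta(x)$ is jointly continuous, $|f_\vartheta|\le K\omega$ and $|J_\vartheta|\le G$, where $G\in L^1(\pi)$ has polynomial growth.
- **(C3)** The estimators below are consistent roots of their estimating equations. Online, this means $\max_{k\le\lceil T/\delta\rceil}|\hat\theta^k-\theta|\to0$ in probability for every $T$.

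Convention (C1) is the standing assumption of [6] and enters the energy estimate of [13]. Conventions (C2) and (C3) justify the Taylor expansion of the estimating equation in [13]. Some choice of root is necessary: for $\Psi_\vartheta=\frac12e^\vartheta(x-\sin\vartheta)^2$, distant roots give the wrong potential.

These assumptions hold throughout. The next one is imposed only where stated.

- **(H)** Either $d=1$, or $\nabla^2\Psi$ has at most polynomial growth.

### 3.1. The scheme along a parameter path

Given a step size $\delta$ and parameters $\vartheta_1,\vartheta_2,\dots$, let $\rho^{(0)}=\rho^0$ and
$$\rho^{(k)}=\arg\min_p\Big\{\tfrac12d_W^2(p,\rho^{(k-1)})+\delta\int(\Psi_{\vartheta_k}+\log p)\,p\Big\}. \tag{3.1}$$
The minimum is over densities with finite second moment, and it is uniquely attained [6, Proposition 4.1].

Set $\vartheta(t)=\vartheta_{\lceil t/\delta\rceil}$ and $\hat\rho(t)=\rho^{(\lceil t/\delta\rceil)}$. Let $\tilde\rho$ be the Fokker–Planck counterpart, that is, the density of the diffusion with drift $-f_{\vartheta(t)}$ and initial density $\rho^0$.

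### 3.2. Linearization of the scheme

For $z\in L^1_{\rm loc}([0,\infty);\mathbb R^d)$, consider
$$\partial_tV=\operatorname{div}(V\nabla\Psi)+\operatorname{div}(\rho Jz(t))+\Delta V,\qquad V(0,\cdot)=0. \tag{3.2}$$
A *solution* is a function $V$ that satisfies
$$\langle V,\partial_t\zeta+L\zeta\rangle=\langle\rho,\nabla\zeta\cdot Jz\rangle \tag{3.3}$$
for all test functions $\zeta$, and for which, for some $q$, $\omega^{-q}V$ is integrable on every strip $(0,T)\times\mathbb R^d$.

**Proposition 3.1.** *Equation (3.2) has a unique solution $V_z$, which is linear in $z$. If $z$ is locally bounded on $(0,\infty)$, then $V_z$ is continuous for $t>0$.*

**Proposition 3.2.** *Let $\varepsilon\to0$, and let the paths $\vartheta(\cdot)$ take values in $\Theta_0$ on $(0,T]$, with $(\vartheta-\theta)/\varepsilon\to z$ in $L^1(0,T)$. Then, for every test function $\xi$ vanishing for $t\ge T$,*
$$\varepsilon^{-1}\langle\tilde\rho-\rho,\xi\rangle\to\langle V_z,\xi\rangle .$$
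*The same holds for $\hat\rho$ if $\delta^a/\varepsilon\to0$ for some $a\in(0,1)$, or for $a=1$ under (H).*

## 4. Asymptotic theory in the offline case

Fix $\eta>0$ and observe $X_i=X(i\eta)$ for $1\le i\le n$, with any initial law. Let $\hat\theta_n$ solve $\sum_if_\vartheta(X_i)=0$. Take $\vartheta_k=\hat\theta_n$ for all $k$, and set
$$\hat V^n_\delta=\sqrt n(\hat\rho-\rho),\qquad \tilde V^n=\sqrt n(\tilde\rho-\rho).$$
As in the proofs of [13], convergence in probability to a Gaussian limit refers to a Skorokhod realization of the estimators. On the original space it gives convergence in distribution.

**Theorem 4.1.** *There is a matrix $\gamma_\theta$ with $\sqrt n(\hat\theta_n-\theta)\Rightarrow\gamma_\theta\mathbf Z$, where $\mathbf Z$ is standard normal. Put $\tau=\nabla_\theta'\Psi_\theta\,\gamma_\theta$, and let $V$ solve*
$$\partial_tV=\operatorname{div}(V\nabla\Psi)+\operatorname{div}(\rho\nabla\tau\,\mathbf Z)+\Delta V,\qquad V(0,\cdot)=0.$$
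*Then $V=v\mathbf Z$, where $v$ solves the same equation with forcing $\operatorname{div}(\rho\nabla\tau)$. For every test function $\xi$, as $n\to\infty$:*

1. *$\langle\tilde V^n-V,\xi\rangle\to0$ in probability.*
2. *Under (H), $\langle\hat V^n_\delta-V,\xi\rangle\to0$ in probability if $\delta\sqrt n\to0$. Without (H), this holds if $\delta^a\sqrt n\to0$ for some $a<1$.*

**Remark 4.1.** Thus (H) is not needed for any step size $\delta=n^{-p}$ with $p>1/2$. Nor is it needed when $\xi=\partial_t\zeta+L\zeta$ for a test function $\zeta$, which is the case covered by the argument of [13]. Indeed, (H) serves only to bound the Hessian of the backward solution, which is then $-\zeta$.

## 5. Asymptotic theory in the online case

Now observe independent, identically distributed batches $(X^{(j)}_1,\dots,X^{(j)}_m)$, $j\ge1$, each sampled from the diffusion as above. Let $\hat\theta^k$ solve $\sum_{j\le k}\sum_{i\le m}f_\vartheta(X_i^{(j)})=0$. Take $\vartheta_k=\hat\theta^k$, and set
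$$\hat V^m_\delta=\sqrt{m/\delta}\,(\hat\rho-\rho),\qquad \tilde V^m=\sqrt{m/\delta}\,(\tilde\rho-\rho).$$
Write $S_m=\sum_{i=1}^mf(X_i)$ for a batch sum. We use a moment condition and the bias condition of [13].

- **(C4)** Either the batches are stationary, or their initial law has a finite fourth moment and $G=O(\omega^2)$.
- **(A7)** $|ES_m|=O(m^{-\alpha})$ for some $\alpha>0$.

**Theorem 5.1.** *Let $W$ be a standard Brownian motion in $\mathbb R^d$. Almost surely, the equation*
$$\partial_tV_1=\operatorname{div}(V_1\nabla\Psi)+\operatorname{div}\big(\rho\nabla\tau\,t^{-1}W(t)\big)+\Delta V_1,\qquad V_1(0,\cdot)=0,$$
*has a unique solution, which is finite and continuous for $t>0$.*

*Assume (C4), and let $m\to\infty$ and $\delta\to0$. Suppose either that $\delta m\to\infty$, or that (A7) holds and $\delta m^{1+2\alpha}\to\infty$. Then, for every test function $\xi$:*

1. *$\langle\tilde V^m-V_1,\xi\rangle\to0$ in probability.*
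2. *Under (H), $\langle\hat V^m_\delta-V_1,\xi\rangle\to0$ in probability if also $\delta m\to0$. Without (H), this holds if $\delta^bm\to0$ for some $b<1$.*

**Remark 5.1.** Nothing is assumed about the increments $\hat\theta^{k+1}-\hat\theta^k$ or about the derivatives of $\rho$ near $t=0$.

## 6. Counterexamples

**Proposition 6.1.** *There are models satisfying (A1)–(A4) of [13] and (C1)–(C3) with the following properties.*

1. *In dimension $2$, $|\langle\hat V^n_\delta,\xi\rangle|\to\infty$ in probability for some $\xi$, along a sequence with $n\to\infty$ and $\delta\sqrt n\to0$.*
2. *In dimension $1$, (A7) and (A8) of [13] also hold and the batches start from $\rho^0$, but $\langle\tilde V^m,\xi\rangle$ is not tight for some $\xi$, along a sequence with $m\to\infty$, $\delta\to0$ and $\delta m^{1+2\alpha}\to\infty$.*

We do not claim that (H) and (C4) are the weakest possible repairs. We have also not shown that (H) is needed in the online theorem.

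## 7. Conclusion

The offline and online limits are values of the same linear map $z\mapsto V_z$, at $z=\gamma_\theta\mathbf Z$ and $z=\gamma_\theta W(t)/t$. Proposition 3.2 applies equally to any other estimator that stays near $\theta$ and whose rescaled path converges in law in $L^1$.

## Appendix A. Proofs for Section 3

Fix a test function $\xi$ vanishing for $t\ge T$. Define
$$u(t,x)=u_\xi(t,x)=\int_0^\infty P_s[\xi(t+s,\cdot)](x)\,ds,\qquad \|\phi\|_q=\sup_{t,x}\omega^q|\phi| .$$
Then $u=0$ for $t\ge T$, and $\partial_tu=u_{\partial_t\xi}$.

We use the classical interior estimates [8, Chapters IV and VII] in the following form. Let $w$ be a smooth solution of $\partial_sw+\Delta w-b(y)\cdot\nabla w=h$ on $[0,1]\times B_1$, with $|b|\le M$. For $a<1$,
$$\|w(0,\cdot)\|_{C^{1,a}(B_{1/2})}\le C(\sup|w|+\sup|h|).$$
If also $|\nabla b|\le M$, then $\|w(0,\cdot)\|_{C^2(B_{1/2})}\le C(\sup|w|+\|h\|_{C^1})$. The constants depend only on $d$, $M$ and $a$.

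**Lemma A.1.** *The function $u$ is smooth, $\partial_tu+Lu=-\xi$, and for every $q\ge1$,*
$$\|u\|_q+\|\nabla u\|_{q-1}\le C\|\xi\|_q. \tag{A.1}$$
*For $a<1$, $\nabla u(t,\cdot)$ is $a$-Hölder on $\mathbb R^d$, uniformly in $t$. These bounds depend on $f$ only through $K$. Under (H), $\|\nabla^2u\|_q<\infty$ for all $q$, so $a=1$ is allowed.*

*Proof.* By Itô's formula, $u$ is the bounded pointwise limit of the solutions of this equation on expanding balls with zero boundary and terminal values. Interior regularity makes it a smooth solution. The bound on $\|u\|_q$ follows from (2.1).

Apply the first interior estimate to $w(s,y)=u(t+\lambda^2s,x+\lambda y)$ with $\lambda=1/\omega(x)$. The rescaled drift $\lambda f(x+\lambda y)$ is bounded by $2K$. This gives (A.1) and, on taking $q=2$, a uniform Hölder bound on each ball $B(x,\lambda/2)$. If $|x|\le|y|$ and $y$ lies outside that ball, then (A.1) gives $|\nabla u(t,x)-\nabla u(t,y)|\le C\lambda\le C'|x-y|^a$.

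If $\nabla^2\Psi$ has polynomial growth, use the second estimate with $\lambda=\omega(x)^{-p}$ and $p$ large. The rapid decay of $u$ absorbs the factor $\lambda^{-2}$. If $d=1$, use $u_{xx}=fu_x-\xi-\partial_tu$. ∎

Let $N=\lceil T/\delta\rceil$ and $t_k=k\delta$. Suppose that $\vartheta_1,\dots,\vartheta_N\in\Theta_0$ and $\delta\le1/(16K)$. Let $(Y_k^-,Y_k)$ be an optimal coupling of $\rho^{(k-1)}$ and $\rho^{(k)}$. Put $D_k=Y_k-Y_k^-$ and $d_k^2=E|D_k|^2$.

**Lemma A.2.** *We have $\sum_{k\le N}d_k^2\le C\delta$, where $C$ depends only on $K$, $T$ and upper bounds for $H(\rho^0)$ and $\int\omega^2\rho^0$.*

*Proof.* Write $H_k=H(\rho^{(k)})$ and $\mu_k^2=\int\omega^2\rho^{(k)}$. Use $\rho^{(k-1)}$ as a competitor in (3.1). Since $|\nabla(\Psi_{\vartheta_k}-\Psi)|\le2K\omega$,
$$\frac{d_k^2}{2\delta}\le H_{k-1}-H_k+2Kd_k(\mu_{k-1}+d_k)\le H_{k-1}-H_k+\frac{d_k^2}{4\delta}+8K^2\delta\mu_{k-1}^2 .$$
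Let $e_k=\delta^{-1}\sum_{j\le k}d_j^2$. Then $\mu_k\le\mu_0+\sum_{j\le k}d_j\le\mu_0+(k\delta e_k)^{1/2}$. Summing the display and using $H_k\ge0$ gives $e_k\le C+C\delta\sum_{j<k}e_j$. Gronwall's inequality finishes the proof. ∎

**Lemma A.3.** *With $a$ as in Lemma A.1,*
$$\langle\hat\rho-\rho,\xi\rangle=-\langle\hat\rho,(f_{\vartheta(t)}-f)\cdot\nabla u\rangle+R,\qquad |R|\le C\delta^a, \tag{A.2}$$
*where $C$ does not depend on the path. The same identity holds for $\tilde\rho$ with $R=0$.*

*Proof.* By the definition of $u$, $\int u(0,\cdot)\rho^0=\langle\rho,\xi\rangle$. The claim for $\tilde\rho$ is therefore Itô's formula for $u$ along the diffusion with drift $-f_{\vartheta(t)}$.

For $\hat\rho$, let $w$ be a smooth compactly supported vector field. Use the law of $Y_k+sw(Y_k)$ as a competitor in (3.1). This shows that
$$\tfrac12E|D_k+sw(Y_k)|^2+\delta E\Psi_{\vartheta_k}(Y_k+sw(Y_k))-\delta E\log\det(I+s\nabla w(Y_k))$$
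has a local minimum at $s=0$. Hence
$$E[D_k\cdot w(Y_k)]=\delta\int(\operatorname{div}w-f_{\vartheta_k}\cdot w)\,\rho^{(k)}. \tag{A.3}$$
Both $\nabla u$ and $\Delta u=f\cdot\nabla u-\xi-\partial_tu$ decay rapidly. A cutoff therefore extends (A.3) to $w_k=\delta^{-1}\int_{t_{k-1}}^{t_k}\nabla u\,dt$. Summing over $k\le N$ gives
$$\sum_kE[D_k\cdot w_k(Y_k)]=\langle\hat\rho,\,Lu-(f_{\vartheta(t)}-f)\cdot\nabla u\rangle .$$
On the other hand, summation by parts gives
$$\sum_kE[u(t_{k-1},Y_k)-u(t_{k-1},Y_k^-)]=-\langle\rho,\xi\rangle-\langle\hat\rho,\partial_tu\rangle .$$
Subtracting yields (A.2) with
$$R=\sum_kE\big[u(t_{k-1},Y_k)-u(t_{k-1},Y_k^-)-D_k\cdot w_k(Y_k)\big]. \tag{A.4}$$
The gradient $\nabla u$ is $a$-Hölder in $x$. It is also Lipschitz in $t$, by (A.1) for $\partial_t\xi$. Thus $|R|\le C\sum_k(d_k^{1+a}+\delta d_k)$, which is $O(\delta^a)$ by Hölder's inequality and Lemma A.2. ∎

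### A.1. Proof of Proposition 3.1

Take $\zeta=\chi(x/\ell)u_\xi$ in (3.3), where $\chi$ is a cutoff equal to one near the origin, and let $\ell\to\infty$. By (A.1), every solution satisfies
$$\langle V,\xi\rangle=-\langle\rho,\nabla u_\xi\cdot Jz\rangle . \tag{A.5}$$
This proves uniqueness and linearity.

Conversely, for large $q$ the right side of (A.5) is at most $C\|\xi\|_q\|z\|_{L^1(0,T)}$ in absolute value. It therefore defines a signed measure $V$ such that $\omega^{-q}V$ is finite on strips. This measure satisfies (3.3), because $u_\xi=\zeta$ when $\xi=-(\partial_t+L)\zeta$.

It remains to see that $V$ is a function. Extend it by zero to $t<0$. For a space-time cutoff $\chi$, the equation gives $(\partial_t-\Delta)(\chi V)=\nu_0+\operatorname{div}\nu_1$. Here $\nu_0$ and $\nu_1$ are linear in $V$ and $\rho Jz$, with smooth compactly supported coefficients. Thus $\chi V=\Gamma*\nu_0+\nabla\Gamma*\nu_1$, where $\Gamma$ is the heat kernel.

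Both kernels lie in $L^p_{\rm loc}$ for some $p>1$, so $V$ is a function. Where $\rho Jz$ is locally bounded, finitely many applications of Young's inequality to this formula show that $V$ is locally bounded, and then continuous. ∎

### A.2. Proof of Proposition 3.2

Let $\mathcal B$ be the space of integrable maps from $(0,T)$ to the continuous functions vanishing at infinity, with norm $\int_0^T\sup_x|\phi|\,dt$. Test functions are dense in $\mathcal B$. Each of $\rho$, $\hat\rho$ and $\tilde\rho$ acts on $\mathcal B$ with norm at most one.

Put $\Omega_s=\sup_{|\vartheta-\theta|\le s}|J_\vartheta-J|\le2G$. By (C2) and (A.1), $\kappa(s)=\sup_{t,x}\Omega_s|\nabla u|$ is bounded and tends to zero with $s$. With $z_\varepsilon=(\vartheta-\theta)/\varepsilon$ and $\phi_\varepsilon=\varepsilon^{-1}(f_{\vartheta(t)}-f)\cdot\nabla u$, we have
$$|\phi_\varepsilon-\nabla u\cdot Jz_\varepsilon|\le|z_\varepsilon|\,\kappa(\varepsilon|z_\varepsilon|).$$
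Since $z_\varepsilon\to z$ in $L^1$, it follows that $\phi_\varepsilon\to\phi=\nabla u\cdot Jz$ in $\mathcal B$.

Now (A.2) reads
$$\varepsilon^{-1}\langle\hat\rho-\rho,\xi\rangle=-\langle\hat\rho,\phi\rangle+o(1).$$
The right side is bounded. Hence $\hat\rho\to\rho$ against test functions, and by density against all of $\mathcal B$. The right side therefore tends to $-\langle\rho,\phi\rangle$, which equals $\langle V_z,\xi\rangle$ by (A.5). The argument for $\tilde\rho$ is identical. ∎

## Appendix B. Proofs for Section 4

**Lemma B.1.** *For any initial law, $n^{-1}\sum_{i\le n}h(X_i)\to E_\pi h$ in probability for $h\in L^1(\pi)$, and $S_n/\sqrt n\Rightarrow N(0,\Sigma)$, where $\Sigma=\lim E_\pi S_nS_n'/n$.*

*Proof.* The chain has a positive transition density and an invariant probability. It is therefore ergodic, and the law of $X_k$ tends to $\pi$ in total variation [9, Chapter 13]. Deleting the first $k$ terms affects neither limit, so we may assume stationarity. The first claim is then the ergodic theorem.

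Integrating (A3) along rays gives $\pi\le C\omega^{-2r-d}$. Hence $\iota(x)=x$ and $f$ belong to $L^2(\pi)$. Write $P_t=e^{-t\Lambda}$ on this space, with $\Lambda$ self-adjoint and nonnegative. The Langevin equation gives $\iota-P_t\iota=\int_0^tP_sf\,ds$, so $\iota$ is in the domain of $\Lambda$ and $\Lambda\iota=f$.

The function $\psi(\lambda)=\lambda/(1-e^{-\eta\lambda})$, with $\psi(0)=1/\eta$, is at most $\lambda+1/\eta$. By the spectral theorem,
$$g=\psi(\Lambda)\iota\in L^2(\pi),\qquad g-P_\eta g=f. \tag{B.1}$$
Consequently
$$S_n=\sum_{i=1}^n\big[g(X_i)-P_\eta g(X_{i-1})\big]+P_\eta g(X_0)-P_\eta g(X_n).$$
The summands are stationary, ergodic, square-integrable martingale differences, so they obey the central limit theorem [3, Section 18]. The last two terms are bounded in $L^2$. ∎

### B.1. Proof of Theorem 4.1

Let a bar denote the sample average. When $|\hat\theta_n-\theta|\le s$ with $s$ small, the estimating equation gives
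$$0=\bar f+\hat A(\hat\theta_n-\theta),\qquad |\hat A-A|\le|\bar J-A|+\bar\Omega_s, \tag{B.2}$$
where $\hat A$ is the mean of $\bar J_\vartheta$ along the segment from $\theta$ to $\hat\theta_n$. By dominated convergence, $E_\pi\Omega_s\to0$ as $s\to0$. Lemma B.1 and (C3) now give $\hat A\to A$ in probability. Hence
$$\sqrt n(\hat\theta_n-\theta)\Rightarrow\gamma_\theta\mathbf Z,\qquad \gamma_\theta=(A^{-1}\Sigma A'^{-1})^{1/2}.$$
Realize this convergence almost surely. Since $\nabla\tau=J\gamma_\theta$, Propositions 3.1 and 3.2 with $\varepsilon=n^{-1/2}$ and $z=\gamma_\theta\mathbf Z$ give the theorem. ∎

## Appendix C. Proofs for Section 5

**Lemma C.1.** *Under (C4), the variables $|S_m|^2/m$ are uniformly integrable and $ES_m=O(1)$. Moreover, $m^{-1}\sum_{i\le m}h(X_i)\to E_\pi h$ in $L^1$ whenever $|h|\le2G$.*

*Proof.* For stationary batches, $|S_m|^2/m$ converges in law and its mean converges to the mean of the limit. This gives uniform integrability. The other claims follow from (B.1) and the ergodic theorem.

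In the other case, (A3) gives $L\omega^4\le C-8\omega^2$. By (2.1), $P_\eta\omega^4\le\omega^4-c\,\omega^2$ outside some ball $B$. Let $\sigma=\min\{i\ge0:X_i\in B\}$. Optional stopping shows that $Y=\sum_{i\le\sigma}\omega^2(X_i)$ is integrable.

The parabolic Harnack inequality [8, Chapter VII] gives $\sup_BP_\eta\phi\le C\inf_BP_{2\eta}\phi$ for bounded $\phi\ge0$. The right side is at most $CE_\pi\phi/\pi(B)$. Given the past up to $\sigma$, the law of $(X_{\sigma+i})_{i\ge1}$ is therefore bounded by a constant times the stationary law.

Split each sum at $\sigma$. The initial part of $S_m$ is bounded by $K\min(Y,\sqrt{mY})$, and that of $\sum h(X_i)$ by $CY$. The remaining parts inherit the required uniform integrability from the stationary case. With Lemma B.1, this proves the first and third claims. Finally, by (B.1), the remaining part of $S_m$ has mean $E[g(X_{\sigma+1})-g(X_{m+1});\sigma<m]$, which is bounded by $CE_\pi|g|$. ∎

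### C.1. Proof of Theorem 5.1

Since $E|W(t)|/t=Ct^{-1/2}$, the path $W(t)/t$ is almost surely locally integrable. The first assertion follows from Proposition 3.1.

Put $k=\lceil t/\delta\rceil$ and $M(t)=\sqrt{\delta/m}\sum_{j\le k}S_m^{(j)}$. In either regime of the theorem, $ES_m/\sqrt{m\delta}\to0$, so $EM(t)=o(1)\,k\delta$. By Lemmas B.1 and C.1, the independent variables $S_m^{(j)}/\sqrt m$ have covariance tending to $\Sigma$ and uniformly integrable squares. Lindeberg's condition thus holds, and Donsker's theorem for arrays [3, Section 18] gives $M\Rightarrow\Sigma^{1/2}W$ locally uniformly.

Also $E|M(t)|/(k\delta)\le C(1+t^{-1/2})$, so a short interval $(0,s)$ contributes $O(\sqrt s)$ to the expected $L^1$ norm. Hence
$$M(t)/(k\delta)\Rightarrow\Sigma^{1/2}W(t)/t\quad\text{in }L^1_{\rm loc}[0,\infty). \tag{C.1}$$

For independent, identically distributed variables $U_j$, Doob's inequality for reversed martingales states that
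$$P\Big(\sup_k\Big|k^{-1}\sum_{j\le k}U_j\Big|>c\Big)\le E|U_1|/c. \tag{C.2}$$
Apply it to the batch averages of $J-A$ and $\Omega_s-E_\pi\Omega_s$, which tend to zero in $L^1$. With (C3), it shows that the matrices $\hat A_k$ in (B.2), formed from the first $k$ batches, tend to $A$ in probability, uniformly for $k\le N$. Therefore, on $(0,T]$ and with probability tending to one,
$$\sqrt{m/\delta}\,(\hat\theta^k-\theta)=-\hat A_k^{-1}M(t)/(k\delta).$$
By (C.1), the left side converges in law in $L^1_{\rm loc}$ to a copy of $\gamma_\theta W(t)/t$.

Realize this convergence almost surely. By (C3), every subsequence has a further subsequence along which, almost surely, the paths eventually lie in $\Theta_0$ on $(0,T]$. Apply Proposition 3.2 with $\varepsilon=\sqrt{\delta/m}$. Its condition $\delta^a/\varepsilon\to0$ is exactly $\delta^{2a-1}m\to0$. ∎

## Appendix D. Proofs for Section 6

### D.1. Proof of Proposition 6.1(1)

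Let $d=2$, $\theta=0$ and $\Psi_\vartheta=\frac12|x-\vartheta|^2+U(x)+1$. Here $U$ ranges over the set $\mathcal U$ of smooth functions with $|U|,|\nabla U|\le1$, with the topology of locally uniform convergence of all derivatives. The initial density ranges over the set $\mathcal R$ given by (C1), with metric
$$d_W(p,q)+\Big|\int p\log p-\int q\log q\Big|.$$
All standing assumptions hold, with a common $K$ and $\hat\theta_n=S_n/n$. The space $\mathcal R$ is the graph of a semicontinuous function on Wasserstein space, hence a $G_\delta$ set. So $\mathcal U\times\mathcal R$ is completely metrizable.

Fix a nonzero test function $\xi\ge0$. Let $e(\delta,\vartheta)=\langle\hat\rho-\rho,\xi\rangle$ for the constant path $\vartheta$, and set
$$O_j=\Big\{(U,\rho^0):\ \min_{|\vartheta|\le j^2\delta}|e(\delta,\vartheta)|>j^2\delta\ \text{ for some }\delta<j^{-2}\Big\}.$$
We show that each $O_j$ is open and dense. By Baire's theorem, some model then lies in every $O_j$, with step sizes $\delta_j$. Take $n_j=\lceil(j\delta_j)^{-2}\rceil$. Then $\delta_j\sqrt{n_j}\to0$ and $P(|\hat\theta_{n_j}|\le j^2\delta_j)\to1$. On that event $|\langle\hat V^{n_j}_{\delta_j},\xi\rangle|\ge j$, as required.

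*Step 1: openness.* It suffices to show that, for fixed $\delta$, $e$ is jointly continuous in $(U,\rho^0,\vartheta)$. By Itô's formula, adding $U_1$ to $U$ changes $u$ by at most $T\sup|\nabla U_1\cdot\nabla u|$. Hence $\langle\rho,\xi\rangle=\int u(0,\cdot)\rho^0$ is continuous.

When the data of one JKO step converge, the minimizers have bounded second moments. The transport, quadratic and entropy terms are weakly lower semicontinuous along such a sequence, and the other terms converge. Every weak limit is thus the unique minimizer, and each term converges separately. In particular the minimizers converge in $d_W$. Induction on the step gives continuity of $\langle\hat\rho,\xi\rangle$.

*Step 2: the leading error.* Let $U$ have compact support, so that (H) holds. Put $\mathsf v=\nabla\log(\rho/\pi)$ and $I(Q)=\langle\rho,\mathsf v'Q\mathsf v\rangle$ for a bounded matrix field $Q$. Define $\Phi(U,\rho^0)=I(\nabla^2u)$.

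We use two standard facts about such potentials [1, Chapters 9 and 11; 2, Chapter 5]. First, the entropy dissipation identity and the logarithmic Sobolev inequality give $I(\mathrm{Id})=H(\rho^0)$. Second, the free energy is $(-\lambda)$-convex along Wasserstein geodesics, with $\lambda=\sup|\nabla^2\Psi|$.

Take $Q=M\,\mathrm{Id}\pm\nabla^2u$ with $M>\sup|\nabla^2u|$. Integrating by parts and completing the square give
$$I(Q)=\sup_w\langle\rho,\ell(w)\rangle,\qquad \ell(w)=2(f\cdot w-\operatorname{div}w)-w'Q^{-1}w, \tag{D.1}$$
where $w$ ranges over smooth fields with compact support in $t>0$.

Let $I_\delta(Q)=\delta^{-1}\sum_{k\ge1}E[D_k'Q(t_{k-1},Y_k^*)D_k]$, where $Y_k^*$ is the intermediate point in the second-order Taylor expansion in (A.4). For $|\vartheta|\le j^2\delta$, (A.2) gives
$$\big|e(\delta,\vartheta)/\delta+\tfrac12I_\delta(\nabla^2u)\big|\le C_j. \tag{D.2}$$
By (A.1) and Lemma A.2, $C_j$ is uniform in $U$ and on bounded subsets of $\mathcal R$.

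Let $(\delta,\vartheta)\to0$. Sum the inequality $\delta^{-1}D_k'QD_k\ge-2D_k\cdot w-\delta w'Q^{-1}w$, with $w=w(t_{k-1},Y_k)$, and apply (A.3). Since $Q$ is uniformly continuous and $\hat\rho\to\rho$ weakly, (D.1) gives $\liminf I_\delta(Q)\ge I(Q)$.

Next compare $\rho^{(k)}$ with nearby points of the geodesic towards $\rho^{(k-1)}$. By semiconvexity, the free energy falls by at least $(1-\lambda\delta/2)d_k^2/\delta$ in step $k$. Hence $\limsup I_\delta(\mathrm{Id})\le H(\rho^0)=I(\mathrm{Id})$. Using both signs in $Q$, we obtain $I_\delta(\nabla^2u)\to\Phi$.

By (D.2), density of $O_j$ follows once $|\Phi|$ is shown to be unbounded on every nonempty open set. Such a set contains $\mathcal N\times B(\rho^0,2h)$, with $\mathcal N$ open, $h>0$ and $\rho^0$ compactly supported.

*Step 3: concentrating entropy.* Let $x_0\notin\operatorname{supp}\rho^0$, and let $\mathbf e$ be a unit eigenvector of $\nabla^2u(0,x_0)$ with eigenvalue $\kappa$. Let $\nu_s$ be uniform on the rectangle centered at $x_0$ with side $s$ along $\mathbf e$ and other side $1/\log(1/s)$. Set
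$$p_s=h/\log(1/s),\qquad \rho^0_s=(1-p_s)\rho^0+p_s\nu_s.$$
As $s\to0$, $d_W(\rho_s^0,\rho^0)\to0$ and $H(\rho_s^0)\to H(\rho^0)+h$. Thus $\rho_s^0\in B(\rho^0,2h)$ eventually. We claim that
$$\Phi(U,\rho_s^0)\to\Phi(U,\rho^0)+\kappa h. \tag{D.3}$$

Fix $0<c<M\pm\kappa$. Choose $t_0>0$ and a cutoff $\chi$, equal to one near $x_0$ and supported away from $\operatorname{supp}\rho^0$, such that $\mathbf e'Q^{-1}\mathbf e\le1/c$ on $[0,t_0]\times\operatorname{supp}\chi$. Put $y=\mathbf e\cdot(x-x_0)$. For $s^2<t<t_0$, use the field $w=-c\chi y\,\mathbf e/(2t)$ in the fixed-time inequality underlying (D.1). On $\operatorname{supp}\chi$,
$$\ell(w)\ge c\chi/t-C|y|/t-cy^2/(4t^2).$$

For the diffusion started from $\nu_s$, we have $E\chi\ge1-Ct$ and $Ey^2\le s^2+2t+Ct^{3/2}$. Hence $\int_{s^2}^{t_0}E\ell(w)\,dt\ge c\log(1/s)-O(1)$. The diffusion started from $\rho^0$ lies in $\operatorname{supp}\chi$ with probability $O(t^2)$, so it contributes at least $-Ct_0$. On $t>t_0$, (D.1) gives lower semicontinuity as $s\to0$.

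Write $I_s$ for $I$ with initial density $\rho_s^0$. Letting $s\to0$, then $t_0\to0$, then $c\uparrow M\pm\kappa$, we get
$$\liminf I_s(Q)\ge I(Q)+(M\pm\kappa)h.$$
Since $I_s(\mathrm{Id})\to I(\mathrm{Id})+h$, the two signs prove (D.3). It remains to make $|\kappa|$ arbitrarily large with $U\in\mathcal N$.

*Step 4: a large Hessian.* We adapt the classical example $(x_1^2-x_2^2)\log|x|$ of a function with bounded Laplacian and unbounded Hessian. Choose a compactly supported $U_0\in\mathcal N$ with $\sup|U_0|,\sup|\nabla U_0|<1$, and let $u_0$ be its backward solution. The function $u_0(0,\cdot)$ is positive and tends to zero at infinity. So $p=\nabla u_0(0,x_*)\ne0$ at some arbitrarily distant point $x_*$.

Use polar coordinates $(\varrho,\varphi)$ about $x_*$, with $\varphi$ measured from $p$. Set
$$U=U_0+U_1,\qquad U_1=b\,\chi_s(\varrho)\,\varrho\cos3\varphi,$$
where the cutoff $\chi_s$ equals one on $[s,b]$, is supported in $[s/2,2b]$, and satisfies $|\varrho\chi_s'|\le4$.

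The difference $u-u_0$ is the backward solution for the test function $-\nabla U_1\cdot\nabla u_0$. Hence (A.1) gives $|\nabla u-\nabla u_0|\le Cb$. For distant $x_*$ and small fixed $b$, we thus have $U\in\mathcal N$ and $|\nabla u(0,\cdot)-p|\le|p|/6$ on $\{\varrho\le b\}$, uniformly in $s$. This disc also misses $\operatorname{supp}\rho^0$.

At $t=0$ we have $\Delta u=\nabla U_1\cdot\nabla u+F$. By Lemma A.1, $F$ is $\frac12$-Hölder on the disc, uniformly in $s$. Integrate this identity over $s<\varrho<b$ against the harmonic function $\varrho^{-2}\cos2\varphi$. The term $F$ contributes $O(1)$. On the annulus,
$$|\nabla U_1|\le3b,\qquad p\cdot\nabla U_1=b|p|(2\cos2\varphi-\cos4\varphi),$$
so $\nabla U_1\cdot\nabla u$ contributes at least $4b|p|\log(b/s)$.

By Green's formula, applied to $u$ minus its affine part at $x_*$, the left side is at most $C\sup_{\varrho\le b}|\nabla^2u(0,\cdot)|$. This supremum therefore tends to infinity as $s\to0$. ∎

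### D.2. Proof of Proposition 6.1(2)

Let $d=1$, $\theta=0$, $\eta=1$ and $f_\vartheta=f+\vartheta J$, with $0\le J\in C_0^\infty(\mathbb R)$ and $J\not\equiv0$. Put $m_j=4^j$.

Choose a smooth speed profile $s_j(t)$ of period one with values in $[1/(4m_j),1]$. Let it equal one near the integers and $1/(4m_j)$ at distances greater than $1/(8m_j)$ from them, with $|s_j'|\le Cm_j$. The curve $y_j(t)=2-\int_0^ts_j$ solves $\dot y=-\phi_j(y)$, where $\phi_j=s_j\circ y_j^{-1}$. It stays in $[3/2,2]$ up to time $m_j$.

Let $x_j=m_j^{10}$. Take $f$ smooth and odd, with $1\le f(x)\le2x$ for large $x$, and $f(x)=x_j\phi_j(x/x_j)$ on $[x_j,3x_j]$. Take $\rho^0$ smooth and even, with a bump of fixed shape and mass $2^{-j}x_j^{-2}$ on $[2x_j,2x_j+1]$, its mirror image, and the remaining mass near the origin.

With suitable additive constants in the potentials, (A1)–(A4), (C1) and (C2) hold. By symmetry, (A7) holds for every $\alpha$. Condition (A8) of [13] asks that $\int|\partial_x(\rho J)|\,dx=O(t^{-a})$ for some $a<1/2$. It holds because $\rho$ is smooth up to $t=0$ and $J$ has compact support.

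Since $L\omega^2\le C-\omega$, we have $P_\eta\omega^2\le\omega^2$ outside a ball. The splitting in Lemma C.1 then gives $\sup_iEX_i^2<\infty$. Hence $S_m/m\to0$ in $L^1$, and (C.2) gives (C3).

Start the diffusion in the $j$th bump, and put $\Theta_t=y_j^{-1}(X(t)/x_j)$. The first two derivatives of $y_j^{-1}$ are $O(m_j)$ and $O(m_j^4)$. By Itô's formula and Doob's inequality, applied until $X$ leaves $[x_j,3x_j]$, we have $\sup_{t\le m_j}|\Theta_t-t|\le m_j^{-2}$ with probability tending to one. On this event $S_{m_j}\ge m_jx_j/2$ for large $j$. Therefore
$$E\big[S_{m_j}^2\wedge(m_jx_j)^2\big]\ge2^jm_j/8. \tag{D.4}$$

Take $m=m_j$, $\delta=m^{-30}$ and $\alpha=15$, so that $\delta m^{1+2\alpha}\to\infty$. Define $b_j$ by $E[(S_m/b_j)^2\wedge1]=\delta$. For any fixed $c>0$, the level $c\sqrt{m/\delta}$ eventually exceeds $mx_j$. So (D.4) forces $b_j/\sqrt{m/\delta}\to\infty$.

Let $M_j(t)=b_j^{-1}\sum_{i\le\lceil t/\delta\rceil}S_m^{(i)}$. The bound $ES_m^2\le Cm^2$ does not exclude large jumps in this walk, so we remove them by thinning the bumps of $\rho^0$. Keep only a sequence of indices so sparse that the bumps beyond $j$ have total mass $o(\delta)$, and let $j$ run along it. All the preceding statements remain valid.

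From the bumps of index at most $j$, linear growth of the drift gives $|S_m|\le Cm\sup_{t\le m}\omega(X(t))$. The drift points inward outside a compact set, so this is at most $Cmx_j$ except with probability $o(\delta)$. As $mx_j=o(b_j)$, the symmetric summands of $M_j$ can be truncated at a level tending to zero. This changes the walk on $[0,T]$ with probability $o(1)$, and the truncated summands have variance $(1+o(1))\delta$.

The proof of Theorem 5.1 now applies with $\varepsilon=b_j\delta/m$. It shows that $\varepsilon^{-1}\langle\tilde\rho-\rho,\xi\rangle$ converges in law to $\langle V_z,\xi\rangle$ with $z=A^{-1}W(t)/t$. This is a nondegenerate Gaussian variable for some $\xi$, because $\partial_x(\rho J)\not\equiv0$. Since $\varepsilon\sqrt{m/\delta}\to\infty$, $\langle\tilde V^m,\xi\rangle$ is not tight. ∎

## References

[1] Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

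[2] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[3] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

[4] Gordin, M. I. and Lifšic, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* **19** 392–394.

[5] Halmos, P. and Hanin, B. (2025). Implicit bias of the JKO scheme. arXiv:2511.14827.

[6] Jordan, R., Kinderlehrer, D. and Otto, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* **29** 1–17.

[7] Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

[8] Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

[9] Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press.

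[10] Plazotta, S. and Zinsl, J. (2016). High-frequency limit of non-autonomous gradient flows. arXiv:1601.04445.

[11] Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* **8** 483–509.

[12] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[13] Wu, S. and Wang, Y. (2025). Computational and statistical asymptotic analysis of the JKO scheme for iterative algorithms to update distributions. arXiv:2501.06408.
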